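# The query complexity of minimizing the regularized Nikaido-Isoda function for a class of strongly monotone games

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard approach to jointly convex generalized Nash equilibrium problems is to minimize the regularized Nikaido-Isoda value function $V_\alpha$. We ask how hard this is when the game itself is easy, in the sense that one step of gradient play is a contraction with factor $\gamma<1$. A fixed number $N$ of players control $n$ variables in equal blocks and share the unit ball. A method may query only $V_\alpha$ and its derivatives at feasible points.

For every $\gamma>1/\sqrt N$, we show that $\exp(\Omega(n/(1+\alpha)))$ queries are needed in the worst case, even to improve on the value at the origin. For centered games, whose pseudo-gradient at the origin is small enough to keep the equilibrium well inside the ball, the complexity is $\exp(\Theta(n/(1+\alpha)^2))$ up to a polynomial factor. It is therefore polynomial exactly when $\alpha$ is at least of order $\sqrt{n/\log n}$. The threshold $1/\sqrt N$ is sharp. Below it, every stationary point is an equilibrium, and centered games can be solved with a number of queries independent of $n$ and $\alpha$.

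**Keywords:** generalized Nash equilibrium problem; normalized Nash equilibrium; Nikaido-Isoda function; query complexity; smoothing method

## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) in which all players share one convex constraint set. There are $N\ge2$ players. Player $\nu$ chooses $x^\nu\in\Re^{n_\nu}$, the full profile is $x=(x^1,\dots,x^N)\in\Re^n$, and $x^{-\nu}$ collects the blocks of the rivals. We are given cost functions $\theta^\nu:\Re^n\to\Re$ and a nonempty closed convex set $X\subseteq\Re^n$. A point $x^*\in X$ is a generalized Nash equilibrium if, for every $\nu$, the block $x^{*,\nu}$ solves

$$\min_{x^\nu}\ \theta^\nu(x^\nu,x^{*,-\nu})\quad\text{s.t. }(x^\nu,x^{*,-\nu})\in X.$$

The pseudo-gradient of the game is $F=(F_1,\dots,F_N)$, where $F_\nu=\nabla_{x^\nu}\theta^\nu$.

The model goes back to Debreu [1] and Rosen [2]; see [3] for a survey. Many algorithms for it rely on the Nikaido-Isoda function [4, 5]. Gürkan and Pang [6] regularized this function with a parameter $\alpha$. Von Heusinger and Kanzow [7] showed that the normalized equilibria are the zeros of the nonnegative, continuously differentiable objective in

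$$\min\ V_\alpha(x)\quad\text{s.t. }x\in X.\tag{1.1}$$

Lai, Hou and Wen [8] wrote (1.1) as a mathematical program with complementarity constraints (MPCC). They proved that, under a constraint qualification and a second-order condition, a smoothing method has M-stationary limits, and they asked whether the structure of the game allows stronger conclusions. Goktas and Greenwald [9] gave convergence rates to stationary points of (1.1).

The aim of these methods is an equilibrium, so the underlying question is whether (1.1) is tractable whenever the game is. For variational inequalities with positive definite Jacobian, every stationary point of Fukushima's regularized gap function is a solution [10]. For (1.1), the corresponding result in [7] needs a separate condition on the costs, which is compared with other monotonicity notions in [11].

We answer the question for the games with $\|\mathcal JF-I\|\le\gamma<1$. Up to scaling, these are all the twice continuously differentiable games whose pseudo-gradient is strongly monotone and Lipschitz. Projected gradient play solves them at the linear rate $\gamma$. We count the queries of methods that see only $V_\alpha$ and its derivatives at feasible points. For fixed $N$ and $\gamma$, equal blocks, and $X$ the unit ball, the results are as follows.

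- If $\gamma>1/\sqrt N$, then $\exp(\Omega(n/(1+\alpha)))$ queries are needed in the worst case (Theorem 3.1). For large $N$, this covers games with condition number arbitrarily close to one.
- If $\gamma>1/\sqrt N$ and $\|F(0)\|\le(1-\gamma)/8$, the complexity is $\exp(\Theta(n/(1+\alpha)^2))$ up to a polynomial factor (Theorems 3.1 and 4.1).
- If $\gamma<1/\sqrt N$, every stationary point is an equilibrium. Under the same bound on $F(0)$, the complexity is independent of $n$ and $\alpha$ (Theorem 4.2).

On the hard games, the smoothed problems of [8] have strict local minimizers whose limit is not an equilibrium (Corollary 3.1). For $N\ge3$, $\gamma>1/\sqrt{N-1}$ and additional shared linear constraints, a lower bound also holds when the method chooses $\alpha$ adaptively from a bounded interval (Theorem 3.2). All the lower bounds concern the optimization problem (1.1). They do not apply to methods that read $F$ or the players' best responses.

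Best responses in monotone games have recently been studied in [12], which gives examples of instability, and in [13], which develops proximal point methods. Query lower bounds are known for matrix games with best-response oracles [14] and for general min-max problems [15]. The work closest in technique is that of Singer and Vondrák [16] and Risteski and Li [17] on convex functions with adversarial evaluation errors, where the error level $n^{-1/2}$ is critical. We borrow their idea of hiding a random direction by making a function independent of it on a slab. Here the oracle is exact, so the cancellation has to be produced by the costs of a strongly monotone game. Our upper bounds use the local entropy smoothing of [18, 19] and the randomized descent step of [20].

Section 2 fixes the setting. Section 3 proves the lower bounds, and Section 4 gives a smoothing method and the upper bounds. Section 5 lists what remains open.

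Vectors carry the Euclidean norm and matrices the induced norm. We write $\mathcal JF$ for the Jacobian of $F$, $B$ for the closed unit ball of $\Re^n$, $P_S$ for the projection onto $S$, and $\mathbf 1$ for the vector of ones.

## 2 Preliminaries

All games below satisfy the following assumption with a given $\gamma\in(0,1)$.

**Assumption 2.1**

(i) The functions $\theta^\nu$ are twice continuously differentiable on $\Re^n$.

(ii) $\|\mathcal JF(x)-I\|\le\gamma$ for all $x\in\Re^n$.

For a regularization parameter $\alpha\ge0$, we put

$$\mu=1-\gamma,\qquad a=\frac1{1+\alpha}.$$

Under Assumption 2.1, $F$ is $\mu$-strongly monotone and $2$-Lipschitz. The eigenvalues of $\nabla^2_{x^\nu x^\nu}\theta^\nu$ lie in $[1-\gamma,1+\gamma]$. Conversely, suppose that $F$ is $\mu_0$-strongly monotone and $L$-Lipschitz with $L>\mu_0$. Multiplying the costs and $\alpha$ by $\mu_0/L^2$ gives (ii) with $\gamma=\sqrt{1-\mu_0^2/L^2}$.

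The regularized Nikaido-Isoda function and its value function are

$$\Psi_\alpha(x,y)=\sum_{\nu=1}^N\big[\theta^\nu(x)-\theta^\nu(y^\nu,x^{-\nu})\big]-\frac\alpha2\|x-y\|^2,\qquad V_\alpha(x)=\max_{y\in X}\Psi_\alpha(x,y).$$

The function $\Psi_\alpha(x,\cdot)$ is strongly concave, also for $\alpha=0$. Hence it has a unique maximizer $y_\alpha(x)$ in $X$.

**Definition 2.1** A point $x^*\in X$ is a normalized Nash equilibrium if $\Psi_0(x^*,y)\le0$ for all $y\in X$.

Equivalently, $x^*$ is a fixed point of $x\mapsto P_X(x-F(x))$. This map is a $\gamma$-contraction, so $x^*$ exists and is unique. As in [7], $V_\alpha$ is nonnegative on $X$ and vanishes there only at $x^*$. It is continuously differentiable, with

$$\nabla V_\alpha(x)=\nabla_x\Psi_\alpha(x,y)\big|_{y=y_\alpha(x)}.\tag{2.1}$$

**Definition 2.2** A *value method* is an adaptive, possibly randomized algorithm that knows $X$, the block sizes, $\gamma$ and $\alpha$, and outputs a point of $X$. It learns about the costs only through queries. A query is a point $x\in X$, and the answer is the germ of $V_\alpha|_X$ at $x$. In particular, the answer contains the value and all derivatives that exist.

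The methods of Section 4 use only values and gradients. They apply to the following class.

**Definition 2.3** A game is *centered* if $X=B\cap S$ for a linear subspace $S$, and $\|F(0)\|\le\mu/8$. For $x\in S$, we then write $F_S(x)=P_SF(x)$ and $\rho(x)=\|F_S(x)\|$.

**Lemma 2.1** *In a centered game, $x^*$ is the zero of $F_S$, and $\|x^*\|\le1/8$. Moreover,*

$$\mu\|x-x'\|\le\|F_S(x)-F_S(x')\|\le2\|x-x'\|\qquad(x,x'\in S),\tag{2.2}$$

$$\frac{\rho(x)^2}{2(1+\alpha+\gamma)}\le V_\alpha(x)\le\frac{\rho(x)^2}{2(1+\alpha-\gamma)}\qquad(x\in X).\tag{2.3}$$

*Proof* The map $T(x)=x-F_S(x)$ is a $\gamma$-contraction of $S$, which gives (2.2). It maps $X$ into $X$, because $\|T(x)\|\le\mu/8+\gamma\le1$ there. Its fixed point is $x^*$, and (2.2) gives $\|x^*\|\le1/8$.

Apply Taylor's formula to each player's own variable. For $x,y\in X$, it shows that $\Psi_\alpha(x,y)$ lies between the two numbers

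$$\langle F_S(x),x-y\rangle-\tfrac12(1+\alpha\pm\gamma)\|x-y\|^2.$$

Maximizing the larger one over $y\in S$ gives the upper bound in (2.3). For the lower bound, take $y=x-F_S(x)/(1+\alpha+\gamma)$, which lies on the segment from $x$ to $T(x)$. □

We use two standard inequalities. If $e$ is uniformly distributed on the unit sphere of $\Re^p$, $z\ne0$ and $0\le t<1$, then [21, Lemma 2.2]

$$\mathbb P\big(|\langle e,z\rangle|\ge t\|z\|\big)\le2\exp(-pt^2/2).\tag{2.4}$$

If $W\sim\mathcal N(0,\sigma^2I)$, $f$ is $L$-Lipschitz and $t\in\Re$, then [22, Theorem 5.5]

$$\mathbb E\exp\big(t(f(W)-\mathbb Ef(W))\big)\le\exp(t^2L^2\sigma^2/2).\tag{2.5}$$

## 3 Lower bounds for the reformulation

In this section, $n_\nu=p$ for every $\nu$, so $n=Np$. We give each player a hidden direction in which that player wants to move. The player's own term in $V_\alpha$ reveals this direction. However, $V_\alpha$ also evaluates the costs after unilateral deviations, and we choose the costs there so that the revealing terms cancel in the sum.

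Fix $\eta\in(0,1/10]$. Since $(1+3\eta)(1-2\eta)>1$, there are $C^\infty$ functions $\phi,\tilde\phi:\Re\to\Re$ with derivatives in $[0,1+3\eta]$ such that

$$\phi(t)=\tilde\phi(t)=0\ \ (t\le\eta),\qquad\phi(t)=1\ \ (t\ge1-\eta),\qquad\tilde\phi(t)=t\ \ (t\ge1).$$

Let $\Phi(t)=\int_0^t\phi$. Then $\Phi(t)=t-k$ for $t\ge1-\eta$, with a constant $k\in(0,1)$.

Choose $\omega'\in(0,\eta/3]$ with $N\omega'(\max|\phi''|+\max|\tilde\phi''|)\le\eta$. By taking a slowly varying function of $\log\|u\|$, we obtain $\omega\in(0,\omega')$ and a $C^\infty$ function $\chi:\Re^{N-1}\to[0,1]$ such that

$$\chi(u)=1\ \ (\|u\|\le\omega),\qquad\chi(u)=0\ \ (\|u\|\ge\omega'),\qquad\|u\|\,\|\nabla\chi(u)\|\le\eta.$$

All these objects depend only on $N$ and $\eta$. The function $\psi(u)=\chi(u)\sum_iu_i$ satisfies

$$\|\nabla\psi\|\le(1+\eta)\sqrt{N-1},\qquad\max|\psi|\cdot\max|\phi''|\le\eta.\tag{3.1}$$

Let $e^1,\dots,e^N\in\Re^p$ be unit vectors. Let $E$ be the $n\times N$ matrix whose $\nu$th column is $e^\nu$ in block $\nu$ and zero elsewhere, so that $E^TE=I$. For $h>0$, put

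$$s=E^Tx,\qquad t=s/h,\qquad b=(1+\alpha)h,\qquad\tau=b-h/N,$$

and define

$$\theta^\nu(x)=\frac12\|x^\nu\|^2-\tau s_\nu-\frac{h^2}N\big[\Phi(t_\nu)+\phi(t_\nu)\psi(t_{-\nu})\big].\tag{3.2}$$

**Lemma 3.1** *Let $X=B$, $(1+3\eta)(1+\eta)\le\gamma\sqrt N$ and $3Nh^2\le a$.*

(i) *The game* (3.2) *satisfies Assumption* 2.1*, and $\|F(0)\|\le(1+\alpha)h\sqrt N$.*

(ii) *On the set $U=\{x\in B\mid\|E^Tx\|<\omega h\}$, we have $\|y_\alpha(x)\|<1$ and*

$$V_\alpha(x)=v_0+\frac a2\|x\|^2,\qquad v_0=h^2\Big(\frac{N(1+\alpha)}2-k\Big)>0.\tag{3.3}$$

(iii) *Every $x\in U$ satisfies $\|x-x^*\|>\frac12\|x^*\|$.*

*Proof* (i) Differentiating (3.2) gives

$$F_\nu(x)=x^\nu-\Big[\tau+\frac hN\big(\phi(t_\nu)+\phi'(t_\nu)\psi(t_{-\nu})\big)\Big]e^\nu.\tag{3.4}$$

Thus $F(0)=-\tau E\mathbf 1$ with $0<\tau\le b$. Also $I-\mathcal JF=EHE^T$, where row $\nu$ of the $N\times N$ matrix $H$ is given by

$$H_{\nu\nu}=\frac{\phi'(t_\nu)+\phi''(t_\nu)\psi(t_{-\nu})}N,\qquad H_{\nu,-\nu}=\frac{\phi'(t_\nu)}N\nabla\psi(t_{-\nu})^T.$$

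This row vanishes if $t_\nu\le\eta$.

Suppose first that some $\nu$ satisfies $t_\nu>\eta$ and $\|t_{-\nu}\|\le\eta$. Then all other rows vanish, and (3.1) gives

$$\|H\|\le\frac1N\sqrt{(1+4\eta)^2+(1+3\eta)^2(1+\eta)^2(N-1)}\le\frac{(1+3\eta)(1+\eta)}{\sqrt N}\le\gamma.$$

If there is no such $\nu$, all terms containing $\psi$ vanish. Then $H$ is diagonal, and $\|H\|\le(1+3\eta)/N\le\gamma$.

(ii) Let $x\in U$. On the half-space $\langle e^\nu,y^\nu\rangle>(1-\eta)h$, we have

$$\theta^\nu(y^\nu,x^{-\nu})=\frac12\|y^\nu\|^2-b\langle e^\nu,y^\nu\rangle+\frac{h^2k}N-\frac hN\sum_{j\ne\nu}s_j.$$

After adding $\frac\alpha2\|y^\nu-x^\nu\|^2$, this expression is stationary at

$$y^\nu=(1-a)x^\nu+he^\nu.$$

This point lies in the half-space, because $|s_\nu|<\eta h$. By (i), the regularized cost is convex in $y^\nu$, so the point is its global minimizer. The profile $y=(1-a)x+hE\mathbf 1$ satisfies

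$$\|y\|^2\le(1-a)^2+2h\sqrt N\|s\|+Nh^2<1-a+3Nh^2\le1.$$

Hence $y=y_\alpha(x)$.

The minimal regularized cost of player $\nu$ equals

$$\frac{1-a}2\|x^\nu\|^2-(b-h)s_\nu-\frac{hb}2+\frac{h^2k}N-\frac hN\sum_{j\ne\nu}s_j.$$

We subtract it from $\theta^\nu(x)=\frac12\|x^\nu\|^2-\tau s_\nu$ and use $b-\tau=h/N$. The contribution of player $\nu$ to $V_\alpha(x)$ is then

$$\frac a2\|x^\nu\|^2+\frac{hb}2-\frac{h^2k}N-h\Big(s_\nu-\frac1N\sum_{j=1}^Ns_j\Big).$$

The last terms sum to zero over $\nu$, which proves (3.3).

(iii) Put $b^*=\min\{b,N^{-1/2}\}\ge h$. By (3.4), $F(b^*E\mathbf 1)=(b^*-b)E\mathbf 1$. Either this vector is zero, or $b^*E\mathbf 1$ lies on the unit sphere and $-F$ is an outer normal there. Thus $x^*=b^*E\mathbf 1$, and $\|x^*\|\ge h\sqrt N$. For $x\in U$,

$$\|x-x^*\|\ge\|E^T(x-x^*)\|>\|x^*\|-\omega h>\tfrac12\|x^*\|.\qquad\square$$

The right-hand side of (3.3) does not depend on $e^1,\dots,e^N$. This gives the main lower bound.

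**Theorem 3.1** *Let $N\ge2$ and $1/\sqrt N<\gamma<1$. There is $c=c(N,\gamma)>0$ with the following property. Let $n=Np$, $\alpha\ge0$ and $X=B$, and consider a value method that makes at most $Q$ queries. Say that it succeeds if its output $\hat x$ satisfies*

$$V_\alpha(\hat x)<V_\alpha(0)\qquad\text{or}\qquad\|\hat x-x^*\|\le\tfrac12\|x^*\|.$$

(i) *There is a $C^\infty$ game satisfying Assumption* 2.1*, with $x^*\ne0$, on which the probability of success is at most*

$$2N(Q+1)\exp\Big(-\frac{cn}{1+\alpha}\Big).$$

(ii) *There is a centered game with the same properties on which the probability of success is at most*

$$2N(Q+1)\exp\Big(-\frac{cn}{(1+\alpha)^2}\Big).$$

*Proof* Since $\gamma\sqrt N>1$, we can choose $\eta$ as in Lemma 3.1. Draw $e^1,\dots,e^N$ independently and uniformly from the unit sphere, and consider the game (3.2).

Fix $x\in B$. If $x\notin U$, then $|s_\nu|\ge\omega h\|x^\nu\|$ for some nonzero block $x^\nu$. By (2.4),

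$$\mathbb P(x\notin U)\le2N\exp(-p\omega^2h^2/2).$$

Now fix the random choices of the method, and run it on the function $v_0+\frac a2\|x\|^2$, stopping it after at most $Q$ queries. The queries and the output form a list of at most $Q+1$ points that does not depend on $E$. If all of them lie in the relatively open set $U$, then (3.3) shows, by induction on the queries, that the run on the true game is the same. In that case the method fails, by Lemma 3.1(ii) and (iii).

The probability of success, averaged over the games, is therefore at most $2N(Q+1)\exp(-p\omega^2h^2/2)$. The same bound must hold for at least one fixed game.

For (i), take $h=\sqrt{a/(3N)}$. For (ii), take $h=\mu a/(8\sqrt N)$. Then $3Nh^2\le a$, and the game is centered by Lemma 3.1(i). □

We next consider the method of [8], which is not a value method because it treats $y$ as a variable. With $g(x)=\|x\|^2-1$, its MPCC is

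$$\begin{aligned}\min\ \ &\Psi_\alpha(x,y)\\ \text{s.t. }\ &\nabla_y\Psi_\alpha(x,y)-\lambda\nabla g(y)=0,\qquad g(x)\le0,\qquad0\le\lambda\perp-g(y)\ge0.\end{aligned}\tag{3.5}$$

The smoothed problem replaces the last condition by an equation equivalent to $\lambda>0$ and $-\lambda g(y)=\epsilon/4$.

**Corollary 3.1** *Let $N\ge2$, $1/\sqrt N<\gamma<1$, $\alpha>0$ and $p\ge1$. For the games of Lemma* 3.1 *and all small $\epsilon>0$, the smoothed problems have strict local minimizers that are Karush-Kuhn-Tucker points and satisfy the second-order necessary condition. As $\epsilon\to0$, they converge to $\bar z=(0,y_\alpha(0),0)$. The MPCC linear independence constraint qualification holds at $\bar z$, but $x=0$ is not a generalized Nash equilibrium.*

*Proof* At $\bar z$, we have $g(x)<0$ and $g(y)<0$. The Jacobian of

$$\big(\nabla_y\Psi_\alpha(x,y)-\lambda\nabla g(y),\ -\lambda g(y)-\epsilon/4\big)$$

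with respect to $(y,\lambda)$ is block triangular there. Its diagonal blocks are $\nabla^2_{yy}\Psi_\alpha\prec0$ and $-g(y)>0$. This gives linear independence of the active gradients, both for (3.5) at $\bar z$ and for the smoothed problems nearby.

By the implicit function theorem, $(y,\lambda)$ is locally a smooth function of $(x,\epsilon)$, with $\lambda>0$ for $\epsilon>0$. At $\epsilon=0$, the reduced objective is (3.3), which has a nondegenerate minimum at $x=0$. A second application of the implicit function theorem gives the required minimizers. Finally, $0$ is interior to $X$ and $F(0)\ne0$, so it is not an equilibrium. □

Thus all hypotheses of the convergence theorem in [8] can hold, in a strongly monotone game with two scalar players, while the limit does not solve the game.

The games (3.2) are built for one value of $\alpha$. Shared linear constraints allow us to remove this restriction, because the points $(y^\nu,x^{-\nu})$ in the definition of $\Psi_\alpha$ can then lie outside $X$.

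**Theorem 3.2** *Let $N\ge3$ and $1/\sqrt{N-1}<\gamma<1$. There is $c=c(N,\gamma)>0$ with the following property. Let $n=Np$, $A\ge0$ and $X=\{x\in B\mid x^1=\dots=x^N\}$. Consider a method that makes at most $Q$ adaptive queries $(x,\alpha)\in X\times[0,A]$, each answered by the germ of $(x,\alpha)\mapsto V_\alpha(x)$ on this set, and outputs $\hat x\in X$. Then there is a centered $C^\infty$ game satisfying Assumption* 2.1*, with $x^*\ne0$, for which*

$$\mathbb P\Big(\|\hat x-x^*\|\le\tfrac12\|x^*\|\Big)\le2(Q+1)\exp\Big(-\frac{cn}{(1+A)^2}\Big).$$

*Proof* Choose $\eta$ so that $(1+3\eta)(1+\eta)^2+\eta\le\gamma\sqrt{N-1}$. Take $e^1=\dots=e^N=e$, and now put

$$\tau=\frac\mu{8\sqrt N},\qquad h=\frac\tau{1+A},\qquad f(w)=w+\sqrt{w^2+(1+A)^2}-(1+A).$$

As before, $s=E^Tx$ and $t=s/h$. Write $\bar u$ for the mean of the entries of $u\in\Re^{N-1}$, and $\bar t_\nu$ for the mean of $t_{-\nu}$. With $\tilde\psi(u)=\chi(u)f(\bar u)$, define

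$$\theta^\nu(x)=\frac12\|x^\nu\|^2-\tau s_\nu-h^2\,\tilde\psi(t_{-\nu})\,\tilde\phi(t_\nu-\bar t_\nu).$$

First, we check Assumption 2.1. We have $I-\mathcal JF=EHE^T$, where row $\nu$ of $H$ is the gradient in $t$ of $\tilde\psi(t_{-\nu})\tilde\phi'(t_\nu-\bar t_\nu)$. This row can be nonzero only if $\|t_{-\nu}\|\le\omega'$ and $t_\nu\ge\eta-\omega'>\omega'$. Hence at most one row is nonzero.

For $|w|\le\eta$, we have $|f'(w)|\le1+\eta$ and $|f(w)|\le(1+\eta)|w|$. Therefore

$$\|\nabla\tilde\psi\|\le\frac{(1+\eta)^2}{\sqrt{N-1}},\qquad|\tilde\psi|\le\frac{(1+\eta)\omega'}{\sqrt{N-1}}.$$

The gradient of $t_\nu-\bar t_\nu$ has norm at most $\sqrt{3/2}$. By the choice of $\omega'$,

$$\|H\|\le\frac{(1+3\eta)(1+\eta)^2+\eta}{\sqrt{N-1}}\le\gamma.$$

On $X$, we have $t_\nu=\bar t_\nu$, and so $F(x)=x-\tau E\mathbf 1$. Thus the game is centered, and $x^*=\tau E\mathbf 1$.

Second, we compute $V_\alpha$. Let $x=(z,\dots,z)\in X$ and $s_0=\langle e,z\rangle$, and suppose that $\sqrt N|s_0|<\omega h$. Put

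$$\tau'=\tau+hf(s_0/h)=s_0+\sqrt{s_0^2+\tau^2}.$$

For $d\in\Re^p$ with $\langle e,d\rangle\ge h$,

$$\theta^\nu(z+d,x^{-\nu})-\theta^\nu(x)=\langle z-\tau'e,d\rangle+\tfrac12\|d\|^2.$$

Let $\alpha\in[0,A]$. After adding $\frac\alpha2\|d\|^2$, the right-hand side is stationary at $d=-a(z-\tau'e)$. This point satisfies $\langle e,d\rangle=a\sqrt{s_0^2+\tau^2}\ge h$, so it is the global minimizer of the regularized cost. The resulting profile $(1-a)x+a\tau'E\mathbf 1$ lies in $X$, because $0<\tau'\le3\tau$. Since $\|z-\tau'e\|^2=\|z\|^2+\tau^2$, we obtain

$$V_\alpha(x)=\frac{\|x\|^2+N\tau^2}{2(1+\alpha)}\qquad\text{for all }\alpha\in[0,A].$$

This expression does not depend on $e$. Also $\|x-x^*\|\ge\sqrt N(\tau-|s_0|)>\frac12\|x^*\|$.

Finally, let $e$ be uniformly distributed. Since $\|z\|\le N^{-1/2}$, inequality (2.4) shows that a fixed $x\in X$ violates $\sqrt N|s_0|<\omega h$ with probability at most $2\exp(-p\omega^2h^2/2)$. The argument of Theorem 3.1 completes the proof. □

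In particular, Theorem 3.2 covers continuation in $\alpha$ within $[0,A]$. It also covers feasible queries to the differences $V_\alpha-V_\beta$ of [7] with $\alpha,\beta\le A$.

## 4 A smoothing method and upper bounds

We now show that the exponents in Theorem 3.1(ii) and Theorem 3.2 have the right order. Consider a centered game, and put

$$R(x)=\sqrt{2(1+\alpha+\gamma)V_\alpha(x)},\qquad\delta=\max\{a/\mu,\ n^{-1/2}\}.$$

Since $1+\alpha-\gamma\ge\mu/a$, inequality (2.3) gives

$$\rho(x)\le R(x)\le\sqrt{\frac{1+\alpha+\gamma}{1+\alpha-\gamma}}\,\rho(x)\le\Big(1+\frac a\mu\Big)\rho(x)\qquad(x\in X).\tag{4.1}$$

The method works in phases. A phase starts at a point $x_0\in X$ with $0<r:=R(x_0)\le R(0)$ and ends at a point of $X$ where $R\le r/2$. The main case is

$$\delta\le10^{-8}\mu^5,\tag{4.2}$$

which we assume until the proof of Theorem 4.1. We have not tried to optimize the constants.

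Define $u=\min\{R,2r\}$ on $X$ and $u=2r$ on $S\setminus X$. A value of $u$ costs at most one query. The function $\bar\rho=\min\{\rho,2r\}$ is $2$-Lipschitz on $S$. By (4.1) we have $r\le\mu/4$, and by (2.2) we have $\rho\ge7\mu/8$ on $S\setminus X$. Hence

$$\bar\rho\le u\le\bar\rho+2\delta r\quad\text{on }S.\tag{4.3}$$

Set

$$\sigma^2=\frac{10^{-6}\mu^3r^2}n,\qquad\ell=\frac{20\delta r}\mu,\qquad\kappa=\frac{5\ell}\mu,\qquad\beta=\frac\kappa{\sigma^2},\qquad D=\exp\Big(\frac{33\kappa^2}{\sigma^2}\Big).$$

Let $W$ be a Gaussian vector in $S$ with mean zero and covariance $\sigma^2I$. The smoothed objective is

$$\Lambda(x)=-\frac1\beta\log\mathbb E\exp\big(-\beta u(x+W)\big)\in[0,2r].$$

For fixed $x$, the weight $w=\exp(\beta(\Lambda(x)-u(x+W)))$ has mean one. Let $\pi$ be the law of $W$ reweighted by $w$, and put $m(x)=\mathbb E_\pi W$.

**Lemma 4.1** *Under* (4.2)*, the following hold for every $x\in S$.*

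(i) $\mathbb E_\pi\|W\|^2\le10^{-5}\mu^3r^2$, *and* $|\Lambda(x)-\bar\rho(x)|\le r/100$.

(ii) *For every $d\in S$,*

$$\Lambda(x+d)\le\Lambda(x)+\frac{\|d-m(x)\|^2-\|m(x)\|^2}{2\kappa}.$$

(iii) *If $r/4\le\rho(x)\le3r/2$, then $\|m(x)\|\ge\ell/2$.*

(iv) $\mathbb Ew^4\le D$.

*Proof* (i) The relative entropy $\mathbb E_\pi\log w=\beta(\Lambda(x)-\mathbb E_\pi u(x+W))$ lies in $[0,2\beta r]$. Jensen's inequality gives $\mathbb E_\pi Y\le\mathbb E_\pi\log w+\log\mathbb E\exp(Y)$. For $Y=\|W\|^2/(4\sigma^2)$, we have $\mathbb E\exp(Y)\le2^{n/2}$. Since $\kappa\le10^{-6}\mu^3r$ by (4.2),

$$\mathbb E_\pi\|W\|^2\le8\kappa r+2n\sigma^2\le10^{-5}\mu^3r^2.$$

Moreover, $\mathbb E_\pi u(x+W)\le\Lambda(x)\le\mathbb Eu(x+W)$. With (4.3), this yields

$$-2\mathbb E_\pi\|W\|\le\Lambda(x)-\bar\rho(x)\le2\sigma\sqrt n+2\delta r.$$

Both bounds have absolute value at most $r/100$.

(ii) Shifting the Gaussian density gives

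$$\exp\big(\beta(\Lambda(x)-\Lambda(x+d))\big)=\mathbb E_\pi\exp\Big(\frac{2\langle W,d\rangle-\|d\|^2}{2\sigma^2}\Big).$$

The claim follows from Jensen's inequality and $\beta\sigma^2=\kappa$.

(iii) Put $v=-F_S(x)/\rho(x)$, and let $z\in S$ satisfy $\|z-x\|\le\mu r/32$. Then $\|F_S(z)-F_S(x)\|\le\mu\rho(x)/4$, so $0<\rho(z)\le\frac54\rho(x)<2r$. Hence $\bar\rho=\rho$ near $z$, and its derivative in the direction $v$ is

$$\frac{\langle F_S(z),\mathcal JF(z)v\rangle}{\rho(z)}\le\frac{-\mu\rho(x)+\mu\rho(x)/2}{\rho(z)}\le-\frac{2\mu}5.$$

We have $\ell\le\mu r/64$. By (i) and Markov's inequality, $\pi(\|W\|>\mu r/64)\le\mu/24$. Outside this event, $\bar\rho$ decreases by at least $2\mu\ell/5$ from $x+W$ to $x+W+\ell v$. On this event, it increases by at most $2\ell$. Therefore, by (4.3),

$$\mathbb E_\pi\big[u(x+W)-u(x+W+\ell v)\big]\ge\frac{2\mu\ell}5-\frac\mu{24}\cdot\frac{12\ell}5-2\delta r=\frac{\mu\ell}5.\tag{4.4}$$

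Let $f_\pi$ be the density of $\pi$ on $S$. Jensen's inequality gives $\mathbb E_\pi\log\big(f_\pi(W+\ell v)/f_\pi(W)\big)\le0$. Written out, this says

$$\kappa\,\mathbb E_\pi\big[u(x+W)-u(x+W+\ell v)\big]\le\ell\langle m(x),v\rangle+\frac{\ell^2}2.$$

By (4.4), the left-hand side is at least $\ell^2$. Thus $\langle m(x),v\rangle\ge\ell/2$.

(iv) Since $\Lambda(x)\le\mathbb Eu(x+W)$, inequality (4.3) gives

$$w\le\exp\big(\beta[\mathbb E\bar\rho(x+W)-\bar\rho(x+W)+2\delta r]\big).$$

By (2.5), $\mathbb Ew^4\le\exp(32\beta^2\sigma^2+8\beta\delta r)\le D$. □

The method replaces $m(x)$ by a weighted sample mean.

**Algorithm 4.1** (One phase) Put $K=\lceil3/\delta\rceil$ and $M=\lceil40D/\delta^3\rceil$. For $i=0,\dots,K-1$, perform the following steps.

*Step 1.* If $u(x_i)\le r/2$, return $x_i$.

*Step 2.* Draw independent copies $W_1,\dots,W_M$ of $W$, and set

$$x_{i+1}=x_i+\hat m_i,\qquad\hat m_i=\frac{\sum_jW_j\exp(-\beta u(x_i+W_j))}{\sum_j\exp(-\beta u(x_i+W_j))}.$$

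If no point has been returned, start again from $x_0$.

**Theorem 4.1** *For every $\gamma\in(0,1)$, there is $C=C(\gamma)$ with the following property. For all $N$, all block sizes, all $\alpha\ge0$ and all $\varepsilon\in(0,1/2]$, there is a value method that uses only function values and, on every centered game satisfying Assumption* 2.1*, returns $\hat x\in X$ with $V_\alpha(\hat x)\le\varepsilon V_\alpha(0)$. Its expected number of queries is at most*

$$Cn^2\exp\Big(\frac{Cn}{(1+\alpha)^2}\Big)\log\frac1\varepsilon.$$

*Proof* We start at $0$ and stop if $V_\alpha$ vanishes. Each phase divides $V_\alpha$ by at least four, so it suffices to bound the cost of one phase.

First, assume (4.2), and use Algorithm 4.1. A returned point lies in $X$ and satisfies $R\le r/2$. Condition on $x_i$, write $m=m(x_i)$, and let $w_j$ be the weight of $W_j$. Then

$$\hat m_i-m=\frac{M^{-1}\sum_jw_j(W_j-m)}{M^{-1}\sum_jw_j}.$$

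The numerator has mean zero, and the denominator has mean one. From Lemma 4.1(i) and (iv), the Cauchy-Schwarz inequality and $\mathbb E\|W\|^4\le3n^2\sigma^4$, we get

$$\mathbb Ew^2\le D,\qquad\mathbb E\big[w^2\|W-m\|^2\big]\le Dr^2.$$

If $\|\hat m_i-m\|>\ell/4$, then the denominator is below $1/2$ or the numerator has norm above $\ell/8$. By Chebyshev's inequality, this has probability at most

$$\frac{4D}M+\frac{64Dr^2}{M\ell^2}\le\frac{5D}{M\delta^2}\le\frac\delta8.$$

Since $K\le4/\delta$, with probability at least $1/2$ all estimates in one attempt have error at most $\ell/4$.

Suppose that this happens and no point is returned. We have $\Lambda(x_0)\le1.01r$. If $\Lambda(x_i)\le1.01r$, then $\rho(x_i)\le1.02r$ by Lemma 4.1(i). Since $u(x_i)>r/2$, (4.3) gives $\rho(x_i)\ge r/4$. Lemma 4.1(ii) and (iii) then yield

$$\Lambda(x_{i+1})\le\Lambda(x_i)-\frac{3\ell^2}{32\kappa}=\Lambda(x_i)-\frac{3\delta r}8.$$

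By induction, $\Lambda(x_K)\le1.01r-9r/8<0$, which is impossible. So each attempt returns a point with probability at least $1/2$.

The expected cost of the phase is at most $2K(M+1)=O(D\delta^{-4})=O(Dn^2)$. This has the required form, because

$$\frac{\kappa^2}{\sigma^2}=\frac{10^{10}n\delta^2}{\mu^7},\qquad n\delta^2\le1+\frac{na^2}{\mu^2}.$$

Second, suppose that (4.2) fails. Then $n$ or $1+\alpha$ is bounded in terms of $\gamma$, and we use exhaustive search. By (2.2), $\|x^*-x_0\|\le r/\mu$. Query a maximal $(\mu r/8)$-separated subset of $\{z\in X\mid\|z-x_0\|\le r/\mu\}$. It has at most $(1+16/\mu^2)^n$ points, which is within the stated bound in this case. One of these points, $z$, is within $\mu r/8$ of $x^*$. By (2.2) and (4.1), $R(z)\le4\|z-x^*\|/\mu\le r/2$. □

It remains to show that the threshold $1/\sqrt N$ in Theorem 3.1 cannot be lowered. Part (i) below amounts to verifying the condition of [7].

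**Theorem 4.2** *Let Assumption* 2.1 *hold with $\gamma<1/\sqrt N$, and let $\alpha\ge0$.*

(i) *For every nonempty closed convex set $X$, the only stationary point of* (1.1) *is $x^*$.*

(ii) *For centered games and $\varepsilon\in(0,1/2]$, there is a value method that uses values and gradients and returns $\hat x\in X$ with $V_\alpha(\hat x)\le\varepsilon V_\alpha(0)$. Its expected number of queries is at most $C(N,\gamma)\log(1/\varepsilon)$.*

*Proof* Put $\zeta=1-\gamma\sqrt N>0$.

(i) For $x\in X$, write $y=y_\alpha(x)$, $d=x-y$ and $q=-\nabla_y\Psi_\alpha(x,y)$. By (2.1),

$$\nabla V_\alpha(x)=q+\sum_{\nu=1}^N\big[\nabla\theta^\nu(x)-\nabla\theta^\nu(y^\nu,x^{-\nu})\big].$$

Let $\tilde d^\nu\in\Re^n$ be $d^\nu$ padded with zeros. By symmetry of the Hessian of $\theta^\nu$, the $\nu$th bracket equals $\int_0^1\mathcal JF(x-t\tilde d^\nu)^T\tilde d^\nu\,dt$. Hence

$$\nabla V_\alpha(x)=q+d+\xi,\qquad\|\xi\|\le\gamma\sum_\nu\|d^\nu\|\le(1-\zeta)\|d\|.\tag{4.5}$$

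Optimality of $y$ gives $\langle q,d\rangle\ge0$. Thus $\langle\nabla V_\alpha(x),y-x\rangle\le-\zeta\|d\|^2$. At a stationary point this forces $d=0$, so $V_\alpha(x)=0$.

(ii) For $z\in S$, let $z-d(z)$ maximize $\Psi_\alpha(z,\cdot)$ over $S$. Then $d(z)$ is the zero in $S$ of

$$\Gamma(z,d)=\alpha d-P_S\big(F_\nu(z^\nu-d^\nu,z^{-\nu})\big)_{\nu=1}^N.$$

In $d$, this map is $(\mu/a)$-strongly monotone and $(2/a)$-Lipschitz. In $z$, it is Lipschitz with constant $1+\gamma\sqrt N\le2$. Since $\Gamma(z,0)=-F_S(z)$,

$$\frac{a\rho(z)}2\le\|d(z)\|\le\frac{a\rho(z)}\mu,\qquad\|d(z)-d(z')\|\le\frac{2a}\mu\|z-z'\|.\tag{4.6}$$

Since $\gamma<1/\sqrt2$, (4.1) gives $\rho\le R\le\frac52\rho$ on $X$. Let $x\in X$ satisfy $0<V_\alpha(x)\le V_\alpha(0)$. Put $\Delta=\zeta\mu R(x)/40$ and $d=d(x)$.

Let $z\in S$ with $\|z-x\|\le\Delta$. Then $\rho(z)\le\frac98\rho(x)\le3\mu/8$. By (2.2) and (4.6), $\|z\|\le1/2$ and $\|d(z)\|\le3/8$. Hence $z\in X$, $y_\alpha(z)=z-d(z)$, and the vector $q$ at $z$ is orthogonal to $S$. Also $\|d(z)-d\|\le\zeta\|d\|/4$ by (4.6). So (4.5) gives

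$$\|P_S\nabla V_\alpha(z)-d\|\le(1-\zeta/2)\|d\|.\tag{4.7}$$

Every convex combination $G$ of these projected gradients therefore satisfies $\zeta\|d\|/2\le\|G\|\le2\|d\|$.

We now use a descent step of the type introduced in [20]. Start with $G=P_S\nabla V_\alpha(x)$, and try $x^+=x-\Delta G/\|G\|$. Accept $x^+$ if $V_\alpha(x^+)\le V_\alpha(x)-\Delta\|G\|/2$. By (4.6) and (2.3), an accepted step lowers $V_\alpha$ by at least

$$\frac{\zeta^2\mu a\rho(x)^2}{320}\ge\frac{\zeta^2\mu^2}{160}V_\alpha(x).$$

If $x^+$ is rejected, let $G'$ be the projected gradient at a uniformly random point of the segment $[x,x^+]$. The failed test says that $\mathbb E\langle G',G\rangle<\|G\|^2/2$, and (4.7) gives $\|G'-G\|\le2\|d\|$. Replace $G$ by $G+t(G'-G)$ with $t=\zeta^2/32$, and try again. The conditional expected decrease of $\|G\|^2$ is at least

$$t\|G\|^2-4t^2\|d\|^2\ge\frac{\zeta^4\|d\|^2}{256}.$$

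Initially $\|G\|^2\le4\|d\|^2$, so the expected number of rejections before an acceptance is at most $1024/\zeta^4$. Each trial costs at most two queries. Starting from $0$ and repeating the step proves (ii). □

These results combine as follows. For fixed $N$ and $\gamma$, let $Q^*(n,\alpha)$ be the least number of queries with which a value method can achieve $V_\alpha(\hat x)\le\frac12V_\alpha(0)$, with probability at least $1/2$, on every centered game with $X=B$ and equal blocks.

**Corollary 4.1** *If $\gamma<1/\sqrt N$, then $Q^*(n,\alpha)$ is bounded independently of $n$ and $\alpha$. If $1/\sqrt N<\gamma<1$, there are $c,C>0$, depending only on $N$ and $\gamma$, such that*

$$\frac1{4N}\exp\Big(\frac{cn}{(1+\alpha)^2}\Big)-1\le Q^*(n,\alpha)\le Cn^2\exp\Big(\frac{Cn}{(1+\alpha)^2}\Big).$$

*In the second case, $Q^*(n,\alpha_n)$ is polynomially bounded in $n$ if and only if $\alpha_n=\Omega(\sqrt{n/\log n})$.*

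*Proof* The lower bound is Theorem 3.1(ii). For the upper bounds, stop the methods of Theorems 4.1 and 4.2 after twice the stated bound on their expected number of queries, and apply Markov's inequality. □

## 5 Remarks

The regularized Nikaido-Isoda reformulation preserves the normalized equilibria of a game, but it need not preserve their tractability. In the games of Section 3, gradient play converges at a rate independent of the dimension, while $V_\alpha$ carries no information about the hidden directions near a typical feasible point. For centered games, this happens only when the coupling is at least $1/\sqrt N$, and regularization of order $\sqrt{n/\log n}$ together with smoothing restores polynomial complexity. The bounds are worst-case bounds over a class. They do not exclude that a fixed game becomes easy for large $\alpha$.

The following questions are not settled here.

(i) For games that are not centered, Theorem 3.1(i) shows that $\alpha$ of order $n/\log n$ is necessary for polynomial complexity when $\gamma>1/\sqrt N$. We have no matching upper bound, even for the ball.

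(ii) The lower bounds use feasible queries and a fixed number of players with large blocks. Infeasible queries, games with $n$ scalar players, and the borderline case $\gamma=1/\sqrt N$ remain open.

(iii) The dependence on $1-\gamma$ in Theorem 4.1 is probably far from optimal, and its constants are too large for practical use.
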